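# Learning random log-depth decision trees in the presence of adversarial noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson and Servedio showed that random decision trees of logarithmic depth can be learned in polynomial time from correctly labeled uniform examples. We ask what happens when an adversary corrupts an $\eta$ fraction of the labels. For all three of their models we give an algorithm and a matching statistical query lower bound, which together determine the trade-off between noise, accuracy and number of queries. For trees of depth $d$, the optimal error with polynomial resources is $2^d\eta^2$ up to polylogarithmic factors. At noise rate $2^{-\beta d}$ with $0<\beta<1/2$, the cost of learning is $n^{(\kappa+o(1))d}$, where $\kappa<1/2$ has binary entropy $1-2\beta$. The algorithm outputs a tree of depth at most $d$.

**Keywords:** PAC learning, decision trees, adversarial noise, statistical queries

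## 1 Introduction

Decision trees with $s$ leaves on $n$ variables can be learned from random examples in time $n^{O(\log s)}$ [7]. This is optimal for statistical query algorithms, even under the uniform distribution [4]. For arbitrary distributions it is nearly optimal for all algorithms, under a strong lattice assumption [18]. Jackson and Servedio [9] showed that hard trees are rare: in three models of random trees of depth $d=O(\log n)$, almost every tree can be learned in polynomial time under the uniform distribution. Their algorithm inspects the last binary digit of certain Fourier coefficients. Corrupting an $O(2^{-d})$ fraction of the labels is enough to change that digit.

Decision trees can be learned despite adversarial label noise in time $n^{O(d)}$ [10, 3]. Polynomial time is possible with membership queries [8], or under a randomly perturbed product distribution [11]. On the negative side, Angluin *et al.* [2] showed that random trees are hard for statistical queries if the input distribution may be tailored to the tree. Dachman-Soled *et al.* [6] related the hardness of agnostic learning under the uniform distribution to the distance from functions with no low-degree Fourier coefficients. These results do not say how much noise can be tolerated in learning a typical tree, and to our knowledge the question has not been raised.

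### 1.1 Our approach and results

Let $s=2^d$, and define
$$W(h,k)=2^{-h}\sum_{j\le k}\binom hj .$$
Suppose we want error of order $\epsilon$ and can afford about $\binom nk$ steps. Our main result is that, in each model of [9], the critical noise rate is
$$\epsilon\,\sqrt{W(\log(\epsilon s),\,k)} .$$
If the noise is below this rate by a polylogarithmic factor, our algorithm has error $o(\epsilon)$ and runs in time $\binom nk\,\mathrm{poly}(n)$ (Theorem 9). If it is above this rate by a polylogarithmic factor, then $\binom nk/\mathrm{poly}(n)$ statistical queries of inverse polynomial tolerance leave error at least $(\frac12-o(1))\epsilon$ (Theorem 12). The lower bound applies only to statistical query algorithms, of which ours is one.

Three consequences are worth stating separately.

- In polynomial time the attainable error is about $s\eta^2$, so efficient learning breaks down at $\eta\approx s^{-1/2}$. The obstacle is computational, since the tree that best fits a polynomial-size sample has error at most $2\eta+1/s$.
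- For $\eta=s^{-\beta}$ with $0<\beta<1/2$, the cost of learning is $n^{(\kappa+o(1))d}$, where $\kappa<1/2$ has binary entropy $H(\kappa)=1-2\beta$. At $\eta=s^{-1/4}$ this is roughly $n^{0.11d}$. Approximating the tree by its low-degree part would require degree about $d/2$.
- If each individual label is flipped with probability at most $\eta$ (Massart noise), the transition is from exact recovery to error $\frac12-o(1)$ (Theorems 10 and 12).

The algorithm finds the large Fourier coefficients of degree about $k$ by exhaustive search and then enlarges their index sets one variable at a time. Growth of this kind is used in [11] and [1], and bounding such a search by Parseval's identity goes back to [13]. Our contribution is to show that noise cannot stop the growth. Each deep node of a random tree gives rise to a whole Boolean lattice of coefficients of equal magnitude, and hiding the node requires blocking many chains of this lattice. Parseval's identity alone would give a tolerable rate of $W(d,k)$. To reach $\sqrt{W(d,k)}$ we prove that, on these lattices, noise of $L^1$ norm $\eta$ does hardly more damage than noise of $L^2$ norm $\eta$.

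For the lower bound we subtract the low-degree part of the target, as in [6], and use the orthogonality argument of [4]. A tail bound special to trees makes the result sharp.

Section 2 fixes notation, and Section 3 proves the inequality about noise. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 contains the lower bound, and Section 7 lists open questions.

## 2 Preliminaries

Logarithms are base 2, inputs are uniform on $\{-1,1\}^n$, and $n$ is large. Leaves are labeled $\pm1$. A *path* runs from the root to a leaf, and no variable occurs twice on a path. The *depth* of a node is the number of its proper ancestors. The depth of a tree is the largest depth of a leaf, which is one more than in [9]. We fix $d=\Theta(\log n)$ and $s=2^d$. A node of depth $j$ has *height* $d-j$.

The target $T$ is chosen uniformly from one of three sets:

- all trees of depth at most $d$ (the *uniform* model);
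- the trees with every leaf at depth $d$ (the *complete* model);
- the complete trees in which sibling leaves have opposite signs (the *balanced* model).

All our statements apply to each model. We write $f$ for the function computed by $T$. A *restriction* $\rho$ fixes $|\rho|$ variables, and $\rho_v$ is the restriction leading to node $v$. A subscript $\rho$ or $v$ on a function denotes the corresponding restricted function.

After seeing $T$, the adversary chooses $\nu:\{-1,1\}^n\to[0,1]$. An example is a pair $(x,y)$, where $y=-f(x)$ with probability $\nu(x)$ and $y=f(x)$ otherwise. The noise has *rate* $\eta$ if $E[\nu]\le\eta$. It is *Massart* noise of rate $\eta$ if $\nu\le\eta$ everywhere. Put $g(x)=E[y\mid x]$, so that $|f-g|=2\nu$. For a node $v$ we set
$$\eta_v=E[\nu_v]+s^{-2}.$$
The *error* of a hypothesis is the probability that it disagrees with $f$. A *statistical query* of tolerance $\tau$ [12] is a function $\psi(x,y)\in[-1,1]$, and may be answered by any number within $\tau$ of $E[\psi(x,y)]$.

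We write $\chi_S=\prod_{i\in S}x_i$, $\langle F,G\rangle=E[FG]$ and $\hat F(S)=\langle F,\chi_S\rangle$. The parts of the Fourier expansion of degree at most $k$ and greater than $k$ are $F^{\le k}$ and $F^{>k}$. We use three standard facts [16].

- A polynomial $F$ of degree $j$ satisfies $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$ (hypercontractivity).
- A nonzero multilinear polynomial of degree $j$ is nonzero with probability at least $2^{-j}$.
- The Fourier coefficients of a tree of depth at most $j$, $j\ge1$, are multiples of $2^{1-j}$.

Let $b=\lceil 2\log\log n\rceil$, and call a node of height $b$ a *bud*. Our algorithm uses only the following properties of $T$.

**Definition 1** *The tree $T$ is $t$-generic if:*

1. *any two paths share at most $t$ variables below their last common node;*
2. *no leaf has height $b$ or more, and in the subtree of each bud at most $t$ variables label more than one node;*
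3. *the subtree of each bud has a node of height 1 whose two leaves have opposite signs and whose variable labels no other node of that subtree.*

The next lemma is proved in Appendix A.

**Lemma 2** *For every constant $a$ there is a constant $t$ such that $T$ is $t$-generic with probability at least $1-n^{-a}$.*

In Sections 3 to 5 we assume that $T$ is $t$-generic for a constant $t$.

## 3 Fourier properties of generic trees

Condition 1 has the following consequence.

> $(*)$ If a path through $w$ contains $t+1$ given variables at or below $w$, then every path containing these variables passes through $w$.

Indeed, otherwise the two paths separate above $w$ and share all $t+1$ variables below the point of separation.

For each bud $v$ fix a node $z$ as in condition 3. The *tag* $B_v$ consists of the variables of $z$ and of its $t$ nearest ancestors. By $(*)$, different buds have different tags. For $v$ at or below $w$, let $P(w,v)$ be the set of variables read on the way from $w$ to $v$, not including the label of $v$.

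**Lemma 3** *Let $w$ have height $h$, and let $v$ be a bud at or below $w$. Then $|\hat f_w(B_v\cup Q)|=2^{1-h}$ for every $Q\subseteq P(w,v)$.*

**Proof:** Write $f_w$ as a signed sum of the indicators of its leaves. Only leaves whose paths contain $B_v$ contribute to this coefficient. By $(*)$ they lie below $v$, so they are the two children of $z$. Their terms add up to $\pm x_j$ times a conjunction of $h-1$ literals, where $x_j$ labels $z$. The conjunction has coefficient $\pm2^{1-h}$ on every subset of its variables. ∎

Inside a bud we need only the following, which is proved in Appendix B.

**Lemma 4** *If $v$ is a bud, every variable on which $f_v$ depends lies in a set $S$ with $|S|\le t+2$ and $\hat f_v(S)\ne0$.*

We now bound the effect of noise on the coefficients in Lemma 3. For the rest of this section fix a node $u$ of height $h\ge b$. The index $v$ ranges over the $N=2^{h-b}$ buds at or below $u$, and $P_v=P(u,v)$.

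**Lemma 5** *For each $v$, let $p_v$ be a function of the variables in $P_v$ with $\|p_v\|_2\le1$. Then*
$$\Big\|\sum_v p_v\chi_{B_v}\Big\|_{2d}\le 4(8d^5)^{(t+1)/2}\sqrt N .$$

**Proof:** We first show that every set $Z$ of at most $d^2$ variables satisfies
$$\sum_v 2^{|P_v\cap Z|}\le(4d^2)^{t+1}N. \tag{1}$$
The buds with $|P_v\cap Z|\le t$ contribute at most $2^tN$. For any other bud $v$, let $A$ be the set of the last $t+1$ variables of $Z$ on the way from $u$ to $v$, and let $w$ be the node at which the first of them is read. If $w$ is $j$ levels below $u$, then $|P_v\cap Z|\le j+t+1$.

By $(*)$, every path containing $A$ passes through $w$, and $w$ is its first node with a label in $A$. So $A$ determines $w$. There are $2^{-j}N$ buds below $w$, so the buds giving any one set $A$ contribute at most $2^{t+1}N$. There are at most $d^{2(t+1)}$ sets $A$, and (1) follows.

Next let $V=\sum_vp_v^2$. Consider buds $v_1,\dots,v_r$ with $r\le d$, and put $Z=P_{v_1}\cup\dots\cup P_{v_{r-1}}$. Since $p_{v_r}^2$ is nonnegative with mean at most 1, we have $E[p_{v_r}^2\mid x_Z]\le2^{|P_{v_r}\cap Z|}$. Hence
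$$E[p_{v_1}^2\cdots p_{v_r}^2]\le 2^{|P_{v_r}\cap Z|}\,E[p_{v_1}^2\cdots p_{v_{r-1}}^2].$$
Summing over $v_r$ by (1), and using induction on $r$, we obtain
$$\|V\|_d\le(4d^2)^{t+1}N. \tag{2}$$

Finally we separate the tags from the other variables by the usual decoupling device. Let $X$ contain each variable independently with probability $1/d$. Say that $X$ *selects* $v$ if $B_v\subseteq X$ and $P_v\cap X=\emptyset$. Each bud is selected with the same probability
$$\pi=d^{-(t+1)}(1-1/d)^{h-b}\ge d^{-(t+1)}/4 .$$
Let $F_X$ be the sum of $p_v\chi_{B_v}$ over the selected buds. Then $\sum_vp_v\chi_{B_v}=\pi^{-1}E_X[F_X]$.

Fix $X$ and the values of the variables outside $X$. Now $F_X$ is a polynomial of degree at most $t+1$. Since the tags are distinct, its squared $L^2$ norm is the sum of $p_v^2$ over the selected buds, which is at most $V$. Apply hypercontractivity and average over the fixed values to get
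$$E[F_X^{2d}]\le(2d)^{d(t+1)}E[V^d].$$
By (2), $\|F_X\|_{2d}\le(8d^3)^{(t+1)/2}\sqrt N$ for every $X$. The triangle inequality completes the proof. ∎

We will use the lemma in its dual form.

**Corollary 6** *Suppose $|\Delta|\le2$ and $E|\Delta|\le2\mu$, where $\mu\ge s^{-2}$. Then*
$$\sum_v\Big(\sum_{Q\subseteq P_v}\hat\Delta(B_v\cup Q)^2\Big)^{1/2}\le 16(8d^5)^{(t+1)/2}\,\mu\sqrt N .$$

**Proof:** Let $p_v$ be $\sum_{Q\subseteq P_v}\hat\Delta(B_v\cup Q)\chi_Q$, scaled to have norm 1 unless it is zero. The left side equals $\langle\Delta,\sum_vp_v\chi_{B_v}\rangle$. Now use Hölder's inequality, Lemma 5, and the bound $\|\Delta\|_{2d/(2d-1)}\le2\mu^{1-1/(2d)}\le4\mu$. ∎

## 4 The algorithm for learning with noise

The algorithm sees the data only through estimates of $E[y\,1_\rho(x)\chi_S(x)]$ with tolerance $\tau_0=1/(8s^2)$. Here $1_\rho$ indicates that $x$ satisfies $\rho$, and $S$ is a set of at most $d-|\rho|$ variables left free by $\rho$. There are $n^{O(d)}$ such expectations. By Hoeffding's inequality, $O(s^4\log^2n)$ examples supply all the estimates with probability $1-n^{-\omega(1)}$.

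Write $h=d-|\rho|$. Multiplying by $2^{|\rho|}$ gives an estimate of $\hat g_\rho(S)$ that is accurate to within $2^{-h-1}$. Call a set $S$ of at most $h$ free variables *heavy* for $\rho$ if this estimate has absolute value at least $2^{-h}$. By Parseval's identity, at most $4^{h+1}$ sets are heavy. Moreover,
$$|\hat f_\rho(S)|\ge2^{1-h}\ \text{ and $S$ not heavy}\quad\Longrightarrow\quad|\hat f_\rho(S)-\hat g_\rho(S)|\ge2^{-h-1}. \tag{3}$$

The algorithm, shown in Figure 1, collects a set $\mathcal C$ of restrictions of length less than $d$. A tree is *admissible* if the restriction leading to each of its internal nodes belongs to $\mathcal C$.

> **Grow**$(\rho,k)$
> 1. Let $\mathcal F$ be the family of all sets of size at most $k+t+1$ that are heavy for $\rho$.
> 2. While some heavy set outside $\mathcal F$ is a member of $\mathcal F$ plus one variable, add it to $\mathcal F$.
> 3. Return $\mathcal F$.
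>
> **LearnNoisyTree**$(k,R)$
> 1. Let $\mathcal C$ contain only the empty restriction.
> 2. Perform $R$ rounds. In a round, take each $\rho$ that was in $\mathcal C$ when the round began, and each pair $S,S'$ in **Grow**$(\rho,k)$. Add to $\mathcal C$ all restrictions of length less than $d$ that extend $\rho$ by fixing a subset of $S\cup S'$.
> 3. For each $\rho\in\mathcal C$ of length $d-b$, let $J$ be the union of its heavy sets of size at most $t+2$. Add to $\mathcal C$ all extensions of $\rho$ by fewer than $b$ variables of $J$.
> 4. Return an admissible tree with the largest estimated correlation with $y$.

Figure 1: The learning algorithm.

The estimated correlation in line 4 is the sum, over the leaves $\ell$, of the sign of $\ell$ times the estimate of $E[y1_{\rho_\ell}]$. It is maximized by dynamic programming over $\mathcal C$, longest restrictions first, as in [15].

A call to **Grow** tests at most $\sum_{j\le k+t+1}\binom nj+n4^{d+1}$ sets. A round multiplies $|\mathcal C|$ by at most $1+16^{d+1}9^d$, and line 3 multiplies it by at most $(\log n)^{O(b)}=n^{o(1)}$. So for constant $R$ and $0\le k\le d$, the time and the number of queries are at most $\binom nk\,\mathrm{poly}(n)$, whatever the noise.

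## 5 Recovering the tree

Say that a bud $v$ is *covered from* a node $w$ at or above it if $P(w,v)\subseteq S\cup S'$ for some $S,S'$ in **Grow**$(\rho_w,k)$. In that case, a round that begins with $\rho_w\in\mathcal C$ adds the restrictions of all the nodes from $w$ down to $v$.

**Lemma 7** *There is $\Lambda=(\log n)^{O(1)}$ with the following property. Let $w$ have height $h'$, and let $u$ be a node of height $h\ge b$ at or below $w$. Among the buds at or below $u$, the fraction not covered from $w$ is at most*
$$\frac{\Lambda\,2^{h'-h}\,\eta_w}{\sqrt{W(h,k)}} .$$

**Proof:** Keep the notation $N$ and $P_v$ of Section 3. Put $L=h-b=|P_v|$, $m=\lceil L/2\rceil$, $k'=\min(k,m)$ and $M=\binom L{k'}$. For $0\le i\le h'-h$, let $U_i$ consist of the first $i$ variables of $P(w,u)$. Let $\Delta=f_w-g_w$.

We count chains in the manner of Lubell [14]. Given an ordering of $P_v$, let $Q_j$ be the set of its first $j$ elements, and consider the chain
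$$B_v\cup Q_{k'},\ \dots,\ B_v\cup Q_m,\quad B_v\cup Q_m\cup U_1,\ \dots,\ B_v\cup Q_m\cup U_{h'-h}.$$
If all these sets are heavy, **Grow** finds the last one. If this happens both for an ordering and for its reverse, then $v$ is covered.

Suppose that $v$ is not covered. Then the chain of a random ordering contains a non-heavy set with probability at least $1/2$. Any given set lies on the chain with probability at most $1/M$, because $\binom Lj\ge M$ for $k'\le j\le m$. So at least $M/2$ sets of the form $B_v\cup Q\cup U_i$ with $Q\subseteq P_v$ are not heavy. By Lemma 3 and (3),
$$\sum_i\Big(\sum_{Q\subseteq P_v}\hat\Delta(B_v\cup Q\cup U_i)^2\Big)^{1/2}\ge2^{-h'-1}\sqrt{M/2}. \tag{4}$$

Each $U_i$ is disjoint from every $B_v\cup P_v$. We may therefore apply Corollary 6 to each of the functions $\Delta\chi_{U_i}$, with $\mu=\eta_w$. It shows that the left side of (4), summed over all $v$, is at most $d^{O(1)}\eta_w\sqrt N$. The fraction of uncovered buds is thus at most $d^{O(1)}2^{h'}\eta_w/\sqrt{NM}$.

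Finally,
$$2^hW(h,k)\le2^b\sum_{j\le k}\binom Lj\le2^b(d+1)M .$$
Hence $\sqrt{NM}\ge2^{h-b}\sqrt{W(h,k)/(d+1)}$, and the lemma follows since $2^b\le2\log^2n$. ∎

Call a bud $v$ *good* if $\eta_v<2^{-b-2}$ and, after line 2, $\mathcal C$ contains the restrictions of $v$ and all its ancestors.

**Lemma 8** *If all but a $\mu$ fraction of the buds are good, the output $T^*$ satisfies*
$$\Pr[T^*(x)\ne y]\le\Pr[f(x)\ne y]+\mu+\frac1{8s}.$$

**Proof:** At a good bud $v$, the coefficients of $f_v$ and $g_v$ differ by at most $2\eta_v<2^{-b-1}$. The nonzero coefficients of $f_v$ have magnitude at least $2^{1-b}$, so their sets are heavy by (3). By Lemma 4, the set $J$ in line 3 contains every variable on which $f_v$ depends.

Keep the good buds and their ancestors, and replace all other branches of $T$ by leaves. In the subtree of each good bud, fix the irrelevant variables arbitrarily. The resulting tree is admissible and has error at most $\mu$.

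The correlation of every admissible tree is estimated to within $s\tau_0$. So the probability that $T^*$ disagrees with $y$ exceeds that of the tree just constructed by at most $s\tau_0=1/(8s)$. ∎

Together with Lemma 2, these lemmas give our positive results.

**Theorem 9** *For every constant $a$ there is a constant $C$ such that the following holds for all but an $n^{-a}$ fraction of trees. Let $0\le k\le d$ and $3\log\log n\le h\le d$ be integers, and let $\epsilon=2^{h-d}$. Under any noise of rate*
$$\eta\le\frac{\epsilon\sqrt{W(h,k)}}{\log^Cn},$$
**LearnNoisyTree**$(k,2)$ *returns a tree of depth at most $d$ and error at most $\epsilon/\log n$. It runs in time $\binom nk\,\mathrm{poly}(n)$.*

**Proof:** Put $\eta'=\eta+s^{-2}$. Since $\epsilon\sqrt{W(h,k)}\ge1/s$, we have $\eta'\le2\epsilon\sqrt{W(h,k)}/\log^Cn$. For each height at least $b$, the average of $\eta_u$ over the nodes $u$ of that height is at most $\eta'$.

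Apply Lemma 7 with $w$ the root and $u$ any node of height $h$. The bound is at most $2\Lambda/\log^Cn$, which is less than 1 for large $C$. So some bud below $u$ is covered. After the first round, $\mathcal C$ therefore contains the restrictions of all nodes of height at least $h$.

Now apply the lemma with $w=u$, and average over the nodes $u$ of height $h$. The second round reaches all but a $\Lambda\eta'/\sqrt{W(h,k)}\le2\Lambda\epsilon/\log^Cn$ fraction of the buds. By Markov's inequality, at most a $2^{b+2}\eta'$ fraction of the buds have $\eta_v\ge2^{-b-2}$. By Lemma 8 and the triangle inequality, the error is at most
$$2\eta+\frac{2\Lambda\epsilon}{\log^Cn}+2^{b+2}\eta'+\frac1{8s}.$$
Since $1/s\le\epsilon/\log^3n$, this is at most $\epsilon/\log n$ for large $C$. ∎

**Theorem 10** *For all constants $a,\gamma>0$ there is a constant $R$ such that the following holds for all but an $n^{-a}$ fraction of trees and all $0\le k\le d$. Under Massart noise of rate $\eta\le n^{-\gamma}\sqrt{W(d,k)}$,* **LearnNoisyTree**$(k,R)$ *returns a tree computing $f$ exactly, in time $\binom nk\,\mathrm{poly}(n)$.*

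**Proof:** Now $\eta_w\le\eta+s^{-2}$ at every node. Also $W(h,k)\ge W(d,k)\ge1/s$ for $h\le d$. Let $j=\lfloor\frac\gamma2\log n\rfloor$. Whenever $h'-h\le j$, the bound in Lemma 7 is at most $\Lambda(n^{-\gamma/2}+s^{-1/2})<1$. So each round adds $j$ more full levels of $T$ to $\mathcal C$, until the buds are reached. After $\lceil d/j\rceil=O(1)$ rounds every bud is good, and Lemma 8 gives
$$(1-2\eta)\Pr[T^*\ne f]\le\Pr[T^*\ne y]-\Pr[f\ne y]\le\frac1{8s}.$$
Thus $T^*-f$ has degree at most $d$ and is nonzero with probability less than $2^{-d}$, so it is zero. ∎

## 6 Hiding a subtree from statistical queries

The adversary will erase the low-degree part of one subtree. Throughout this section we condition on the event that no leaf has height $b$ or more, which has probability $1-o(1)$ by Lemma 2. Let $u$ be the leftmost node of height $h\ge b$, and condition also on the part of $T$ outside the subtree of $u$.

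In each model the distribution of this subtree is unchanged by the following operations:

- permuting the variables left free by $\rho_u$;
- negating one of these variables;
- negating all the leaves below one bud.

The first step is to show that the low-degree part is small at almost every point.

**Lemma 11** *Let $\sigma^2=2^bW(h,k)$. For every fixed $x$ and every $r>0$,*
$$\Pr_T\big[\,|f_u^{\le k}(x)|>r\,\big]\le2e^{-r^2/(2\sigma^2)}.$$

**Proof:** We may fix the subtree and then multiply the leaves below each bud $v$ by an independent random sign $\omega_v$. Pad the subtree with dummy nodes so that it is complete, with $2^h$ leaves.

For a leaf $\ell$, let $\xi_j(\ell)=1$ if $x$ satisfies the $j$th literal on the way from $u$ to $\ell$, and let $\xi_j(\ell)=-1$ otherwise. The indicator of $\ell$ is $1_\ell(x)=2^{-h}\prod_j(1+\xi_j(\ell))$. Therefore
$$1_\ell^{\le k}(x)=2^{-h}K(\xi(\ell)),\qquad\text{where}\quad K(\xi)=\sum_{A\subseteq[h],\,|A|\le k}\ \prod_{j\in A}\xi_j .$$

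The map $\ell\mapsto\xi(\ell)$ is a bijection onto $\{-1,1\}^h$. To invert it, walk down from $u$, following $x$ at step $j$ exactly when $\xi_j=1$. Parseval's identity for $K$ now gives, for every $x$,
$$\sum_\ell1_\ell^{\le k}(x)^2=4^{-h}\sum_\xi K(\xi)^2=W(h,k).$$

We have $f_u^{\le k}(x)=\sum_v\omega_v\alpha_v$, where $\alpha_v$ is a fixed signed sum of the $2^b$ numbers $1_\ell^{\le k}(x)$ with $\ell$ below $v$. By Cauchy–Schwarz, $\sum_v\alpha_v^2\le\sigma^2$. Hoeffding's inequality completes the proof. ∎

**Theorem 12** *Let $k$, $h$ and $\epsilon$ be as in Theorem 9, and suppose that*
$$\eta\ge\epsilon\sqrt{W(h,k)}\,\log^3n .$$
*There are noise of rate $\eta$ and an oracle of tolerance $\tau$ such that every algorithm making at most $\tau^2\binom nk$ statistical queries has error at least $(\frac12-o(1))\epsilon$, with probability $1-o(1)$ over $T$ and its own coins. If $h=d$, the noise is Massart noise of rate $\eta$.*

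**Proof:** Put $\lambda=\sqrt{W(h,k)}\log^3n$, and let $c(x)$ be the point of $[-\lambda,\lambda]$ nearest to $f_u^{\le k}(x)$. There is no noise on inputs that do not reach $u$. On the others, set
$$g_u=\frac{f_u-c}{1+\lambda},\qquad\text{that is,}\qquad\nu_u=\frac{\lambda+f_u\,c}{2(1+\lambda)} .$$
Then $0\le\nu_u\le\min(1,\lambda)$, so the noise has rate $\epsilon\lambda\le\eta$. It is Massart noise of this rate when $\epsilon=1$.

Let $\zeta=f_u^{\le k}-c$, so that $(1+\lambda)g_u=f_u^{>k}+\zeta$. Since $\lambda^2/(2\sigma^2)\ge\frac14\log^4n$, Lemma 11 gives
$$E_T\|\zeta\|_2^2\le\int_0^\infty4r\,e^{-(\lambda+r)^2/(2\sigma^2)}\,dr\le4\sigma^2e^{-\lambda^2/(2\sigma^2)}\le n^{-d-1}.$$

Invariance under negating variables gives $E_T[\hat f_u(S)\hat f_u(S')]=0$ for $S\ne S'$. Invariance under permutations, together with Parseval's identity, gives $E_T[\hat f_u(S)^2]\le1/\binom{n-d}{|S|}$ for $|S|\le d$. All higher coefficients vanish. Hence every fixed $\phi$ with $|\phi|\le1$ satisfies
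$$E_T\langle g_u,\phi\rangle^2\le\frac2{\binom{n-d}{k+1}}+2n^{-d-1}=\frac{O(1)}{\binom n{k+1}}. \tag{5}$$

Consider the reference distribution in which inputs reaching $u$ get uniformly random labels and all other inputs are labeled correctly. The oracle answers with the expectation under this distribution whenever that answer is legal, and truthfully otherwise.

Fix the coins of the algorithm and run it on the reference answers. The resulting queries and hypothesis $F$ do not depend on the subtree of $u$. Each query can be written as $\psi_0(x)+y\phi(x)$ with $|\phi|\le1$, and its reference answer is off by $\epsilon|\langle g_u,\phi_u\rangle|$. By (5) and Markov's inequality, the probability that any reference answer is illegal is
$$O\!\left(\binom nk\Big/\binom n{k+1}\right)=o(1).$$

So with probability $1-o(1)$ the algorithm outputs $F$. With random signs on the buds as in Lemma 11, $\langle F_u,f_u\rangle$ is a sum of $2^{h-b}$ independently signed terms, each of magnitude at most $2^{b-h}$. Its second moment is at most $2^{b-h}=o(1)$. Thus with probability $1-o(1)$, $F$ is wrong on a $\frac12-o(1)$ fraction of the inputs reaching $u$. ∎

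We can now read off the two regimes described in the introduction.

**Corollary 13** *Let $\eta=s^{-\beta}$ for a constant $\beta$. Consider statistical queries of inverse polynomial tolerance and success probability $1-o(1)$.*

1. *If $\frac12<\beta<1$, error $s\eta^2(\log n)^{O(1)}$ is attainable in polynomial time. Every algorithm with polynomially many queries can be forced to have error at least $s\eta^2/(\log n)^{O(1)}$.*
2. *If $0<\beta<\frac12$, let $\kappa\in(0,\frac12)$ satisfy $H(\kappa)=1-2\beta$. Error $o(1)$ is attainable in time $n^{(\kappa+o(1))d}$. For each fixed $\gamma>0$, every algorithm with at most $n^{(\kappa-\gamma)d}$ queries can be forced to have error at least $\frac12-o(1)$.*

**Proof:** For the first part, note that
$$\sqrt{\epsilon/s}\le\epsilon\sqrt{W(h,k)}\le\sqrt{(d+1)^k\epsilon/s}.$$
Apply Theorem 9 with $k=0$ and Theorem 12 with $k$ a large constant. For the second part, apply both theorems with $h=d$. When $k/d$ tends to $\theta\in(0,\frac12)$, we have $W(d,k)=s^{H(\theta)-1+o(1)}$ and $\binom nk=n^{(\theta+o(1))d}$, and $H$ is continuous and strictly increasing on this interval. ∎

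## 7 Conclusions and Future Work

Random log-depth trees remain efficiently learnable up to a noise rate of about $s^{-1/2}$. Beyond that rate, their statistical query complexity is governed by the volume of a Hamming ball. Several questions are left open.

- Can hardness just above rate $s^{-1/2}$ be proved for all efficient algorithms from a standard assumption? Jackson and Servedio observed that noiseless random trees are unsuitable for the cryptographic constructions of [5]. The noise in Theorem 12 is computable in polynomial time from the tree, so the noisy version is a candidate.
- How far can methods outside the statistical query model, such as those of [17], reduce the exponent? The first line of **Grow** is the only superpolynomial step.
- Does the same trade-off hold when the adversary may also corrupt the inputs?

## A Proof of Lemma 2

Each model can be generated from the root down (compare [9, Observation 30]). A node of height $i\ge1$ becomes a leaf with some probability $p_i$. Otherwise it receives a uniformly random variable not used above it, of which there are at least $n/2$.

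In the complete and balanced models $p_i=0$. In the uniform model $p_i=2/C_i$, where $C_i$ is the number of possible subtrees at a node of height $i$. From $C_0=2$ and $C_i\ge(n/2)C_{i-1}^2$ we get $p_i\le n^{1-2^i}$. So there is a constant $c\ge1$ such that, except with probability $n^{-a}/4$, no leaf has height greater than $c$.

Fix the shape of the tree and two paths, and expose the labels of the first path. Each remaining label of the second path lies on the first with conditional probability at most $2d/n$. So condition 1 fails with probability at most $s^2(2d^2/n)^{t+1}$.

Expose the fewer than $2^b$ labels in the subtree of a bud from the top down. Each repeats an earlier one with conditional probability at most $2^{b+1}/n$. So the probability that some bud has more than $t$ repetitions is at most $s(2^{2b+1}/n)^{t+1}$. For a large constant $t$, this bound and the previous one are each at most $n^{-a}/4$. A bud with at most $t$ repetitions has at most $t$ repeated variables, and these label at most $2t$ of its nodes. This gives condition 2.

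Given that no leaf has height greater than $c$, each bud has $2^{b-c}=\Omega(\log^2n)$ descendants of height $c$, and their subtrees are independent. Each of these subtrees, with probability at least $\frac12(1-c/n)$, contains a node of height 1 with opposite leaves. By the Chernoff bound, every bud has more than $2t$ such nodes, except with probability $se^{-\Omega(\log^2n)}\le n^{-a}/4$. One of them carries an unrepeated variable, which gives condition 3. ∎

## B Proof of Lemma 4

We use the following observation about trees with real leaf values. Suppose $x_j$ labels only the node $z$, and the children of $z$ compute different constants. Then the terms of the Fourier expansion that contain $x_j$ sum to a nonzero multiple of $x_j1_{\rho_z}$. So the coefficient of $\{j\}\cup Q$ is nonzero for every set $Q$ of labels of proper ancestors of $z$.

Let $f_v$ depend on $x_i$, and let $Y$ be the set of repeated variables of the bud other than $x_i$. Fix the variables in $Y$ so that the restricted function $\phi$ still depends on $x_i$. In the restricted tree, only $x_i$ can label more than one node. We claim that $\hat\phi(S_0)\ne0$ for some set $S_0\ni i$ of size at most 2.

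Suppose first that some node labeled $x_i$ has a child computing a nonconstant function. Take a lowest nonconstant node at or below that child, and let $x_j$ be its label. The observation gives $\hat\phi(\{i,j\})\ne0$.

Otherwise, replace each node labeled $x_i$ by a leaf holding half the difference of the values of its children, and put 0 at all other leaves. The new tree has no repeated variable, and it computes the nonzero function $\partial_i\phi=\sum_{S\ni i}\hat\phi(S)\chi_{S\setminus\{i\}}$. If this function is constant, then $\hat\phi(\{i\})\ne0$. If not, the observation applied to a lowest nonconstant node gives $\hat\phi(\{i,j\})\ne0$ for some $j$. This proves the claim.

Finally, $\hat\phi(S_0)$ is a signed sum of the coefficients $\hat f_v(S_0\cup Y')$ with $Y'\subseteq Y$. One of these is therefore nonzero, and $|S_0\cup Y'|\le t+2$. ∎
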